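# Total Welfare of Ad Auctions with Price Displaying: Constant Guarantees without Cost Priors or Deficits

Claude

*Autonomous unpublished manuscript*

## Abstract

When ads are displayed with prices, the auction determines what users pay as well as what they see. The mechanisms of Castiglioni et al. (2022) measure efficiency by the advertisers' profit. They can lose an arbitrarily large share of the *total* welfare, which includes the users' surplus. We show that a constant share can be guaranteed with no prior over costs and no deficit.

We assume that goods are gross substitutes and that the publisher knows the distribution of the users, which has finite support and may be arbitrarily correlated. The advertisers' only private information is their unit costs. For any number of advertisers and slots, we give a randomized direct mechanism that is truthful and individually rational in expectation, is weakly budget-balanced, and obtains 1/39 of the first-best total welfare at every cost profile. With one slot the fraction is 1/5.

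For single-good advertisers and unit-demand users, we also give an indirect mechanism in which each advertiser chooses her own distribution of prices on a grid and reports nothing else. Its complete-information game has a pure Nash equilibrium, and every such equilibrium obtains 1/7 of the first best, up to one price tick.

Finally, no truthful, individually rational, weakly budget-balanced mechanism guarantees a ratio below $1+\pi^2/6$, and no constant ratio is possible without randomizing prices. Our mechanisms are not claimed to run in polynomial time.

## 1 Introduction

Comparison websites sell their slots to advertisers who offer similar goods, and they display each ad with its price. Castiglioni, Ferraioli, Gatti, Marchesi, and Romano (2022) initiated the study of these auctions. Their benchmark is a VCG mechanism that chooses both the allocation and the prices. They show that letting the advertisers choose the prices can lose a factor equal to the number of slots, and they ask whether this loss can be reduced. Li and Lei (2023) characterize truthful single-slot auctions with displayed prices. Both papers define welfare as the advertisers' profit before payments.

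That definition is harmless when prices are fixed outside the auction. Once the auction affects prices, the mechanism that maximizes it behaves as a cartel of the advertisers. In this paper we count the users too. We ask whether a publisher who knows the demand, but nothing about costs, can secure a constant fraction of the total gains from trade without losing money.

Pricing at cost is efficient but gives advertisers a reason to overstate their costs. Loeb and Magat (1979) restore the incentives by paying the seller the whole consumer surplus, which requires a subsidy. Baron and Myerson (1982) optimize against a prior over costs, and a recent paper studies regulation when subsidies are forbidden (*Regulating a Monopolist without Subsidy*, 2025). Guo and Shmaya (2019) and Bergemann, Heumann, and Morris (2025) give prior-free guarantees for one firm, with transfers that are not restricted to its sales revenue. Bergemann, Bonatti, and Wu (2023) study how ad auctions affect product prices.

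The closest guarantees come from two-sided markets, where full efficiency is impossible (Myerson and Satterthwaite 1983). Deng et al. (2022) obtained the first constant fraction of the first-best gains from bilateral trade, and Liu et al. (2026) showed that the optimal fraction is one half. Bei et al. (2026) extended this to matching markets, and Bergemann et al. (2026) to multidimensional markets. These mechanisms are designed for a given prior over the sellers' costs, and their guarantees hold on average over that prior. Ours use no such prior and hold at every cost profile, with incentives that do not depend on beliefs about rivals. To our knowledge, this was not known even for one seller of one good.

Our model departs from that of Castiglioni et al. in two ways. First, to give the users' surplus a meaning, we derive demand from utility-maximizing users instead of postulating a function of the lowest displayed price. With several slots, neither demand model contains the other. Second, as in Li and Lei, conversion probabilities are part of the known demand, so only costs are private.

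We first give a truthful direct mechanism with ratio 39. It allows any number of slots and advertisers, several goods per advertiser, and arbitrarily correlated values. We then return to the question of advertiser-chosen prices. For single-good advertisers and unit-demand users, we give a mechanism that ranks ads in the users' interest and charges nonnegative fees. Its Price of Anarchy (PoA) is at most 7, up to one price tick. We also prove a lower bound above 2.64, which exceeds the ratio 2 attainable in bilateral trade with a prior.

The proofs rest on two constructions. The first caps an advertiser's profit, at every *hypothetical* cost, by a fraction of the monopoly profit that grows with the surplus she leaves to others. The second pays competing advertisers according to a fictitious sale of twice their quantity, and uses the resulting slack to finance VCG payments. We also borrow standard tools: price scaling (Chawla, Teng, and Tzamos 2019), second-score auctions (Che 1993), sampling mixed with the best single agent (Bei et al. 2012), and exchange and marginal-contribution arguments (Fisher, Nemhauser, and Wolsey 1978; Vetta 2002).

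## 2 Formal Model

There is a set $N$ of $n$ advertisers, and there are $m$ slots. Advertiser $i$ sells a finite set $J_i$ of goods, with private unit costs $c_i\in\mathbb R_{\ge0}^{J_i}$. Let $J$ be the set of all goods. An *allocation* $f$ places ads in slots, with at most one ad per slot and one slot per ad. Slots may stay empty.

A user's type consists of the set of slots she observes and a valuation $v:2^J\to[0,H]$. The valuation is monotone, has $v(\emptyset)=0$, and satisfies gross substitutes. Types follow a finitely supported distribution known to the publisher. At prices $p$, the user buys a bundle $X$ of observed goods maximizing $v(X)-p(X)$. The mechanism may break ties. An instance is *basic* if every advertiser has one good and users are unit-demand, that is, $v(X)=\max_{i\in X}v_i$.

We use two facts about gross substitutes. Such valuations are submodular (Gul and Stacchetti 1999). Moreover, $\max_X\{v(X)-p(X)\}$ is a submodular function of $p\ge0$ (Ausubel and Milgrom 2002).

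A *display* consists of an allocation, prices in $[0,H+1]^J$, and a tie-breaking rule. A *plan* is a lottery over displays. A plan determines:

- the vector $Q=(Q_i)_{i\in N}$ of purchase probabilities of the goods;
- each advertiser's expected sales revenue $R_i$;
- the user's expected value $A$ for what she buys.

Its *total welfare* is $W=A-c\cdot Q$.

For $T\subseteq N$ and $x\in\mathbb R^J$, let $S_T(x)$ be the user's expected surplus at prices $x$ under the best allocation of the ads in $T$. Write $S=S_N$. Pricing at cost maximizes total welfare, so the first best is $\mathrm{OPT}=S(c)$.

A direct mechanism maps reported costs, possibly at random, to a plan and to payments $\pi_i$. Advertiser $i$ has expected utility $R_i-c_i\cdot Q_i-\pi_i$. The mechanism is *truthful* if reporting $c_i$ maximizes this utility whatever the others report. It is *individually rational* if this utility is then nonnegative, and *weakly budget-balanced* if $\sum_i\pi_i\ge0$ always. It has *ratio* $\rho$ if truthful reports give expected welfare at least $\mathrm{OPT}/\rho$ for every $c$.

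**Proposition 1.** *Maximizing the advertisers' profit has unbounded ratio, even in basic instances with $n=m=1$.*

*Proof.* Let the value be supported on $\{1,2,\dots,2^K\}$ with $\Pr[v\ge2^k]=2^{-k}$, and let $c=1$. Price $2^k$ earns $1-2^{-k}$, so the monopoly price is $2^K$. It gives $W<1$, whereas $\mathrm{OPT}=K/2$. ∎

In this instance, the direct VCG mechanism of Castiglioni et al. and their indirect VCG and GSP mechanisms all lead to the monopoly price.

It is convenient to record the part of the revenue that each advertiser keeps. A *contract* for $T$ is a triple $(Q,r,V)$ obtained from a plan that displays only ads in $T$, where
$$r_i\le R_i\quad(i\in T),\qquad V=A-\sum_{i\in T}r_i .$$
Thus $V$ is the surplus left to the user and the publisher. Let $\mathcal K_T$ be the set of these contracts. A contract for a subset of $T$, padded with zeros, is a contract for $T$.

**Lemma 2.** *For every $T\subseteq N$, the following hold.*

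*(a) $\mathcal K_T$ is a polyhedron that contains $0$, and $V\ge0$ on it.*

*(b) For every real vector $x$, every contract has $\sum_ir_i+V-x\cdot Q\le S_T(x)$. Some contract, called the contract at $x$, has $r_i=x_i\cdot Q_i$ for all $i$ and $V=S_T(x)$.*

*(c) For every contract there are numbers $V_i\ge0$ with $\sum_iV_i\le V$ and the following property. For each $i$, some contract for $T\setminus\{i\}$ has the same $Q_j$ and $r_j$ for all $j\ne i$, and leaves surplus at least $V-V_i$.*

Part (c) says that when an advertiser leaves, the others can sell the same quantities at weakly higher prices. Proofs missing from the main text are in the Appendix.

## 3 Mechanisms

### 3.1 Admissible Contracts

Consider one advertiser alone, and drop her index. For a contract $\xi=(Q,r,V)$ and a hypothetical cost vector $z$, possibly with negative entries, let
$$u_z(\xi)=r-z\cdot Q,\qquad W_z(\xi)=u_z(\xi)+V,\qquad \Pi(z)=\max_{\xi\in\mathcal K}u_z(\xi).$$
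Here $\Pi(z)\ge0$ is the monopoly profit. By Lemma 2(b), $S(z)=\max_{\mathcal K}W_z$. Define
$$G(V,y)=y\Big(\frac12-\frac16e^{-3V/y}\Big)\quad(y>0),\qquad G(V,0)=0.$$
On $\mathbb R^2_{\ge0}$, the function $G$ is continuous, concave, positively homogeneous, and nondecreasing in both arguments. It satisfies $G(0,y)=y/3\le G(V,y)\le y/2$.

A contract is *admissible* if
$$u_z(\xi)\le G\big(V,\Pi(z)\big)\qquad\text{for every real vector }z.\tag{1}$$
The admissible contracts form a closed convex set that contains $0$ and depends only on the demand. Lowering $r$, which raises $V$ by the same amount, preserves admissibility. For $c\ge0$, the admissible contracts with $u_c\ge0$ form a compact set. Hence the maxima over admissible contracts used below are attained.

### 3.2 Direct-revelation Mechanisms

Let $c'$ denote the reported costs.

**Mechanism $\mathcal M^1_D$** displays one ad. The *index* $I_i$ of advertiser $i$ is the largest $V$ among her admissible contracts with $u_{c'_i}\ge0$. The highest index wins, with ties broken in a fixed order. Let $\tau$ be the highest index of the other advertisers, or $0$ if there are none. The winner receives a contract that maximizes $u_{c'_i}$ among her admissible contracts with $V\ge\tau$. Its plan is run, and she pays $R-r\ge0$. The others pay nothing.

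**Mechanism $\mathcal M_D(T,\tau)$** serves a set $T$ and is given a target $\tau>0$. A *scheme* for $T$ consists of two contracts in $\mathcal K_T$: an actual contract $(Q,r,V)$, and a *shadow* contract of the form $(2Q,2b,V')$ with $b_i\le r_i$ for all $i$. Set
$$F_i=r_i-b_i,\qquad F=\sum_iF_i,\qquad \varphi(V)=\frac{1+\min\{V/\tau,1\}}3 .$$
The mechanism chooses a scheme that maximizes
$$\sum_{i\in T}b_i+\varphi(V)\,F-c'\cdot Q.\tag{2}$$
The maximum exists because the schemes with a nonnegative objective form a nonempty compact set. Call it $\Phi_T$. The mechanism runs the plan of the actual contract and charges each $i\in T$
$$\pi_i=R_i-c'_i\cdot Q_i-\big(\Phi_T-\Phi_{T\setminus\{i\}}\big).$$
An individual payment may be negative, but we will show that the sum is not. The shadow contract is never run. It only sets the baseline $b$, and the advertisers' share of the revenue above the baseline grows with $V$.

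**Mechanism $\mathcal M_D$** combines the two.

1. With probability $1/3$, run $\mathcal M^1_D$.
2. Otherwise, put each advertiser in $T$ independently with probability $1/2$, and set $\tau=S_{N\setminus T}(c')/10$. Run $\mathcal M_D(T,\tau)$ if $\tau>0$, and do nothing if $\tau=0$. Advertisers outside $T$ are not displayed and pay nothing.

### 3.3 Indirect-revelation Mechanism

Mechanism $\mathcal M_I$ is defined for basic instances. Fix a tick $\varepsilon>0$, and let $P$ be the set of multiples of $\varepsilon$ in $[0,H]$. Each advertiser submits a *price plan* $\sigma_i$. This is a distribution over $P\cup\{\bot\}$, where $\bot$ withdraws her ad.

The publisher draws the prices $p_i\sim\sigma_i$ independently. It then chooses an allocation that maximizes the user's expected surplus, which therefore equals $S(p)$. Ties are broken by a rule fixed in advance, and the user buys at most one good.

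To define the fee of $i$, fix $\sigma_{-i}$. Let $q_i(y)$ be the probability that $i$ sells when her price is $y\in P$, and let
$$s_i(y)=\mathbb E\big[S(y,p_{-i})-S(\bot,p_{-i})\big]\qquad(y\ge0).$$
For each $p_{-i}$, the function $S(\cdot,p_{-i})$ is a maximum of affine functions, and the chosen allocation and purchases attain that maximum. Hence $s_i$ is convex and $-q_i(y)$ is a subgradient at $y$. In particular, $q_i$ is nonincreasing.

The *residual market* of $i$ has one advertiser and one slot. Its user observes the slot with probability $q_i(0)$ and has a value in $P$. She observes the slot and has value at least $y$ with probability $q_i(y)$. Write $\hat S_i(y)$ for her expected surplus at price $y$. The plan $\sigma_i$ gives
$$Q_i=\sum_{y\in P}\sigma_i(y)q_i(y),\qquad R_i=\sum_{y\in P}\sigma_i(y)\,y\,q_i(y),\qquad B_i=\sum_{y\in P}\sigma_i(y)\hat S_i(y).$$

The fee $\pi_i$ is the least $t\ge0$ for which $(Q_i,R_i-t,B_i+t)$ is admissible in the residual market. If there is no such $t$, the fee is the prohibitive amount $H+1$. Withdrawing costs nothing.

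An *equilibrium* is a profile of price plans in which each plan maximizes $R_i-c_iQ_i-\pi_i$ given the others.

## 4 Performance of the Direct Mechanisms

Table 1 summarizes our bounds.

| Mechanism | Instances | Bound for total welfare |
|---|---|---|
| Profit maximization | basic, $n=m=1$ | ratio $\infty$ |
| $\mathcal M^1_D$ | $m=1$ | ratio $\le5$ |
| $\mathcal M_D$ | all | ratio $\le39$ |
| $\mathcal M_I$ | basic | $\mathrm{OPT}\le7W+\varepsilon$ in every equilibrium |
| Any† | basic, $n=m=1$ | ratio $\ge1+\pi^2/6$ |
| Any† with deterministic prices | basic, $n=m=1$ | ratio $\infty$ |

*Table 1. †: truthful, individually rational, and weakly budget-balanced.*

### 4.1 A Single Advertiser

We use the notation of Section 3.1.

**Lemma 3.** *For all real vectors $z,p$ and all $h\in(0,1]$,*
$$S\big(z+h(p-z)\big)\le S(p)+\Pi(z)\ln(1/h).$$
*In particular, $\Pi(z)=0$ implies $S(z)=0$.*

*Proof.* Let $x_t=z+t(p-z)$, and consider the contract at $x_t$. By Lemma 2(b), $-Q$ is a subgradient of the convex function $S$ at $x_t$. Also $t(p-z)\cdot Q=u_z\le\Pi(z)$. So the derivative of $t\mapsto S(x_t)$ is at least $-\Pi(z)/t$ almost everywhere. Integrate from $h$ to $1$. For the last claim, set every entry of $p$ to $H+1$ and let $h\to0$. ∎

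**Theorem 4.** *For every $c\ge0$, every admissible contract $\xi^*$ that maximizes $u_c$ satisfies $W_c(\xi^*)\ge S(c)/5$.*

*Proof.* Write $\xi^*=(Q^*,r^*,V^*)$.

**Finitely many constraints.** The epigraph of $\Pi$ is a polyhedron. Write it as $\operatorname{conv}\{(z_k,y_k)\}+\operatorname{cone}\{(d_l,y'_l)\}$ with finitely many generators. Then $y_k\ge\Pi(z_k)\ge0$ and $y'_l\ge\max_{\mathcal K}(-d_l\cdot Q)\ge0$. Condition (1) is equivalent to
$$u_{z_k}\le G(V,y_k)\ \text{ for all }k,\qquad -d_l\cdot Q\le y'_l/3\ \text{ for all }l.\tag{3}$$
Indeed, (1) implies (3) by monotonicity of $G$ and by taking limits along the rays. Conversely, (3) implies (1) by concavity and the inequality $G(V,y+y')\ge G(V,y)+y'/3$.

**Multipliers.** The constraints with $y_k>0$ are smooth and convex, and they hold strictly at the zero contract. All other constraints, including those defining $\mathcal K$, are linear. So Lagrange multipliers $\eta_k,\nu_l\ge0$ exist for (3), and they vanish on slack constraints (Rockafellar 1970, Theorem 28.2).

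Let $s_k=\partial_VG(V^*,y_k)$. This equals $\frac12e^{-3V^*/y_k}$ if $y_k>0$, and $0$ otherwise. Linearizing the Lagrangian shows that $\xi^*$ maximizes $t\,r-e\cdot Q+\gamma V$ over $\mathcal K$, where
$$t=1-\sum_k\eta_k,\qquad e=c-\sum_k\eta_kz_k-\sum_l\nu_ld_l,\qquad\gamma=\sum_k\eta_ks_k .$$
Since $r$ can always be lowered and $V$ raised by the same amount, $0\le\gamma\le t$.

**A convex cone.** Let $\mathcal C$ be the set of pairs $(a,x)$ with $a\ge0$ and
$$\max_{\mathcal K}\{a(r+V)-x\cdot Q\}\le5\{a(r^*+V^*)-x\cdot Q^*\}.$$
This is a convex cone, and $(1,x)\in\mathcal C$ means $S(x)\le5W_x(\xi^*)$. We must show that $\mathcal C$ contains
$$(1,c)=(t,e)+\sum_k\eta_k(1,z_k)+\sum_l\nu_l(0,d_l).$$

If $\nu_l>0$, then $-d_l\cdot Q^*=y'_l/3$, so $(0,d_l)\in\mathcal C$. If $\eta_k>0$ and $y_k=0$, then $S(z_k)=0$ by Lemma 3, and $W_{z_k}(\xi^*)=V^*\ge0$. So $(1,z_k)\in\mathcal C$.

Let $E=\{k:\eta_k>0,\ y_k>0\}$. It remains to treat $(t,e)+\sum_{k\in E}\eta_k(1,z_k)$.

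**Case $t=0$.** Then $\gamma=0$, so $E$ is empty and $\xi^*$ maximizes $-e\cdot Q$. Apply $u_z(\xi^*)\le\Pi(z)/2$ to $z=\theta e$ and let $\theta\to\infty$. This gives $-e\cdot Q^*\le\frac12\max_{\mathcal K}(-e\cdot Q)$. Since the maximum is nonnegative and attained at $\xi^*$, it is $0$. Thus $(0,e)\in\mathcal C$.

**Case $t>0$.** Put $p=e/t$ and $\kappa=\gamma/t\in[0,1]$, so that $\xi^*$ maximizes $u_p+\kappa V$. Let $u=u_p(\xi^*)$. We compare $\xi^*$ with a monopoly contract for $p$ and with the contract at $p$, and we apply (1) at $z=p$:
$$0\le\Pi(p)\le u+\kappa V^*,\qquad \kappa S(p)\le u+\kappa V^*,\qquad u\le\Pi(p)/2 .$$
It follows that $|u|\le\kappa V^*$. With $\delta=\max\{-u,0\}\le V^*$, we claim that
$$S(p)\le2(V^*-\delta).\tag{4}$$
If $\kappa>0$, then $S(p)\le V^*+u/\kappa$. This is at most $2V^*$ when $u\ge0$, and at most $V^*-\delta$ when $u<0$. If $\kappa=0$, then $\Pi(p)=0$, so $S(p)=0$. This proves (4). Since $W_p(\xi^*)\ge V^*-\delta$, we get $(1,p)\in\mathcal C$.

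For $k\in E$, let $x_k=(z_k+s_kp)/(1+s_k)$. By Lemma 3, (4), and $s_k\le1/2$,
$$S(x_k)\le2V^*-2\delta+y_k\ln\frac{1+s_k}{s_k}\le5V^*-2\delta+y_k\ln3 .$$
Constraint $k$ is tight, so $u_{z_k}(\xi^*)\ge y_k/3$. Therefore
$$5W_{x_k}(\xi^*)=5V^*+5\,\frac{u_{z_k}(\xi^*)+s_ku}{1+s_k}\ge5V^*+\frac{10}9y_k-\frac53\delta .$$
As $\ln3<10/9$, we have $(1,x_k)\in\mathcal C$. Finally,
$$(t,e)+\sum_{k\in E}\eta_k(1,z_k)=(t-\gamma)(1,p)+\sum_{k\in E}\eta_k(1+s_k)(1,x_k)\in\mathcal C.\qquad∎$$

### 4.2 A Single Slot

**Theorem 5.** *Mechanism $\mathcal M^1_D$ is truthful and individually rational, and its payments are nonnegative. Its welfare is at least $\max_iS_{\{i\}}(c)/5$. In particular, it has ratio 5 when $m=1$.*

*Proof.* Fix the other reports, and let $\tau$ be their highest index. Whatever $i$ reports, she either loses or receives an admissible contract with $V\ge\tau$.

Under her true cost, the best such contract has nonnegative utility if $I_i\ge\tau$. It has nonpositive utility if $I_i\le\tau$, since otherwise lowering $r$ would show that $I_i>\tau$. So reporting the truth is optimal and yields nonnegative utility.

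Let $\xi_j^\circ$ maximize $u_{c_j}$ over the admissible contracts of $j$, and let $W^\circ_j$ be its welfare. By Theorem 4, $W_j^\circ\ge S_{\{j\}}(c)/5$. Lowering $r$ until the utility is zero shows that $I_j\ge W^\circ_j$. Hence the winner $i$ generates welfare $W\ge\tau\ge W_j^\circ$ for every $j\ne i$.

If $\xi_i^\circ$ has $V\ge\tau$, then the winner's contract also maximizes $u_{c_i}$ over all admissible contracts, and Theorem 4 applies to it. Otherwise, lowering $r$ in $\xi_i^\circ$ gives a contract with $V=\tau$ and utility $W_i^\circ-\tau$. The chosen contract has at least this utility and has $V\ge\tau$, so $W\ge W_i^\circ$. ∎

### 4.3 Multiple Slots

**Lemma 6.** *Mechanism $\mathcal M_D(T,\tau)$ is truthful, individually rational, and weakly budget-balanced.*

*Proof.* The utility of $i$ equals objective (2) of the chosen scheme, evaluated at $(c_i,c'_{-i})$, minus $\Phi_{T\setminus\{i\}}$. The last term does not depend on her report, which gives truthfulness. Every scheme for $T\setminus\{i\}$ is a scheme for $T$, which gives individual rationality.

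For the budget, delete $i$ from both contracts of the chosen scheme using Lemma 2(c). Let $V_i$ be the numbers associated with the actual contract. We obtain a scheme for $T\setminus\{i\}$, so
$$\Phi_T-\Phi_{T\setminus\{i\}}\le b_i-c'_i\cdot Q_i+\varphi(V)F_i+\big(\varphi(V)-\varphi(V-V_i)\big)(F-F_i).$$
Since $\varphi$ is concave and $\sum_iV_i\le V$,
$$\sum_i\big(\varphi(V)-\varphi(V-V_i)\big)\le\varphi(V)-\varphi(0)\le\tfrac13 .$$
Using $F_i\ge0$ and $\varphi\le2/3$, we conclude that
$$\sum_i\big(\Phi_T-\Phi_{T\setminus\{i\}}\big)\le\sum_ib_i+F-c'\cdot Q\le\sum_iR_i-c'\cdot Q .$$
Hence $\sum_i\pi_i\ge0$. ∎

**Lemma 7.** *Under truthful reports, $\mathcal M_D(T,\tau)$ has welfare $W\ge\min\{\tau,\ (S_T(c)-2\tau)/6\}$.*

*Proof.* Stars denote the chosen scheme. We have $W-V^*=\sum_ir^*_i-c\cdot Q^*\ge\Phi_T\ge0$. So we may assume that $V^*<\tau$.

**Multipliers.** Let $\varphi^*=\varphi(V^*)$ and $\gamma=F^*/(3\tau)$. Objective (2) is a polynomial near the optimum, and the schemes form a polyhedron. Therefore the optimum also maximizes the linearization
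$$(1-\varphi^*)\sum_ib_i+\varphi^*\sum_ir_i+\gamma V-c\cdot Q .$$
Dualize the constraints $b_i\le r_i$ and the equality that links the two quantity vectors. Linear programming duality gives a vector $e$ and weights $w_i\ge\varphi^*\ge1/3$, with $w_i=\varphi^*$ whenever $F_i^*>0$, such that:

- the actual contract maximizes $L(Q,r,V)=\sum_iw_ir_i-e\cdot Q+\gamma V$ over $\mathcal K_T$;
- the shadow contract maximizes $L'(Q,r,V)=\sum_i(1-w_i)r_i-(c-e)\cdot Q$ over $\mathcal K_T$.

Denote the two maxima by $\ell$ and $\ell'$. Both are nonnegative, as $0\in\mathcal K_T$. Since $\gamma V^*\le F^*/3$,
$$\ell+\frac{\ell'}2=\sum_ib_i^*-c\cdot Q^*+\varphi^*F^*+\gamma V^*\le W-V^*.\tag{5}$$
Define virtual costs $x_i=e_i/w_i$, so that $L=\sum_iw_i(r_i-x_i\cdot Q_i)+\gamma V$.

**Surplus at the virtual costs.** Evaluating $L$ at the shadow contract gives
$$\ell\ge2\Big(\sum_iw_ib_i^*-e\cdot Q^*\Big)=2\big(\ell-\gamma V^*-\varphi^*F^*\big).$$
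Since $\varphi^*F^*=\gamma(\tau+V^*)$, this yields $\ell\le\gamma(4V^*+2\tau)$. The contract at $x$ has $L=\gamma S_T(x)$. So if $\gamma>0$,
$$S_T(x)\le4V^*+2\tau.\tag{6}$$
If $\gamma=0$, then $\ell=0$. For every $\delta>0$, the contract at $x+\delta\mathbf 1$ must then have $Q=0$, or else $L$ would be positive there. Thus $S_T(x+\delta\mathbf 1)=0$, and (6) follows by continuity.

**Surplus at the true costs.** Let $Q^c$ be the quantity vector of the contract at $c$, and put $D_i=(x_i-c_i)\cdot Q_i^c$. By Lemma 2(b), $S_T(c)\le S_T(x)+\sum_iD_i$.

Use Lemma 2(c) to delete from this contract every advertiser with $D_i<0$. At the resulting contract, $L'=\sum_iw_i\max\{D_i,0\}$. Hence $\sum_iD_i\le3\ell'$. Combining this with (5) and (6),
$$S_T(c)\le4V^*+2\tau+6(W-V^*)\le6W+2\tau.\qquad∎$$

**Theorem 8.** *For any number of advertisers, goods, and slots, $\mathcal M_D$ is truthful, individually rational, and weakly budget-balanced, and it has ratio 39.*

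*Proof.* Fix the coin flips of Steps 1 and 2. Advertisers outside $T$ receive nothing, and those in $T$ cannot affect $\tau$. So Theorem 5 and Lemma 6 give the first three properties.

Assume $\mathrm{OPT}>0$. Let $X$ be the user's random bundle in a first-best display, and define
$$a_i=\mathbb E\Big[v\big(X\cap(J_1\cup\dots\cup J_i)\big)-v\big(X\cap(J_1\cup\dots\cup J_{i-1})\big)-c(X\cap J_i)\Big].$$
Then $\sum_ia_i=\mathrm{OPT}$. Submodularity and the optimality of $X$ give $a_i\ge0$. Submodularity also gives $S_{T'}(c)\ge\sum_{i\in T'}a_i$ for every $T'\subseteq N$. Put $y=(\max_ia_i/\mathrm{OPT})^{1/2}$. By Theorem 5, Step 1 yields welfare at least $y^2\,\mathrm{OPT}/5$.

In Step 2, let $\Delta=\sum_{i\notin T}a_i-\mathrm{OPT}/2$. Then
$$\frac{\mathrm{OPT}}{20}+\frac\Delta{10}\le\tau\le\frac{\mathrm{OPT}}{10},\qquad \frac{S_T(c)-2\tau}6\ge\frac{\mathrm{OPT}}{20}-\frac\Delta6 .$$
The bound of Lemma 7 is trivial when $\tau=0$, so in all cases
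$$W\ge\frac{\mathrm{OPT}}{20}-\frac{\Delta^-}{10}-\frac{\Delta^+}6,$$
where $\Delta^+$ and $\Delta^-$ are the positive and negative parts of $\Delta$.

The variable $\Delta$ has mean zero and variance $\frac14\sum_ia_i^2\le y^2\mathrm{OPT}^2/4$. Hence $\mathbb E\Delta^+=\mathbb E\Delta^-\le y\,\mathrm{OPT}/4$. Altogether,
$$\frac{\mathbb EW}{\mathrm{OPT}}\ge\frac13\cdot\frac{y^2}5+\frac23\Big(\frac1{20}-\frac y{15}\Big)=\frac{(y-1/3)^2}{15}+\frac7{270}>\frac1{39}.\qquad∎$$

Because the guarantee holds at every cost profile, it also holds in expectation under any prior over costs, including correlated ones.

## 5 Performance of the Indirect Mechanism

We now let the advertisers set their own prices. The fees make each advertiser face the problem of Theorem 4 in her residual market.

**Theorem 9.** *In every basic instance and for every cost profile, $\mathcal M_I$ has an equilibrium. Its fees are nonnegative, and every equilibrium has nonnegative utilities and satisfies*
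$$\mathrm{OPT}\le7W+\varepsilon .$$

*Proof.* Existence is proved in the Appendix. Utilities are nonnegative because an advertiser can withdraw. Fix an equilibrium. Let $U=\mathbb E\,S(p)$ be the user's surplus, and let $\rho_i=R_i-c_iQ_i\ge0$. Then $W=U+\sum_i\rho_i$.

**Best responses.** All values in the residual market lie in $P$. So any display of that market can be replaced by a lottery over $P\cup\{\bot\}$ with the same quantity, the same user value, and at least the same revenue. Hence every contract of that market arises from a price plan and a nonnegative fee.

A best response, together with its fee, therefore maximizes $u_{c_i}$ over the admissible contracts. Theorem 4 gives
$$\hat S_i(c_i)\le5(\rho_i+B_i).\tag{7}$$

**Rounding.** Let $\lfloor t\rfloor$ and $\lceil t\rceil$ denote rounding to multiples of $\varepsilon$, and set $q_i=0$ above $H$. By convexity, $q_i(\lceil t\rceil)\le-s_i'(t)\le q_i(\lfloor t\rfloor)$ for almost every $t>0$. Also $s_i$ vanishes above $H$, and $\hat S_i(y)=\int_y^\infty q_i(\lceil t\rceil)\,dt$. Thus
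$$s_i(y+\varepsilon)\le\hat S_i(y)\le s_i(y)\qquad(y\ge0).$$

Put $x=c+\varepsilon\mathbf 1$ and $\mu_i=\mathbb E[S(p)-S(\bot,p_{-i})]\ge0$. Then $B_i\le\mu_i$, and (7) gives
$$s_i(x_i)\le5(\rho_i+\mu_i).\tag{8}$$
Removing an ad loses at most the surplus of the users who buy from it, so $\sum_i\mu_i\le U$.

**Exchange.** Let $f^\circ$ be an optimal allocation at prices $x$, and let $O$ be the set of ads it displays. Fix $p$ and the chosen allocation $f$. For $i\in O$, modify $f$ as follows: remove $i$ and the occupant of slot $f^\circ(i)$, then place $i$ in that slot at price $x_i$.

Fix a user type, and let $\beta$ be her surplus under $f$ and $p$. Let $\beta_i=(v_i-x_i)^+$ if she observes slot $f^\circ(i)$, and $\beta_i=0$ otherwise. The modification for $i$ changes her surplus by at least
$$(\beta_i-\beta)^+-\beta\cdot\mathbf 1[\text{she was buying from a removed ad}].$$
The indicator equals one for at most two advertisers in $O$. Moreover, $\sum_{i\in O}(\beta_i-\beta)^+\ge\max_{i\in O}\beta_i-\beta$, where an empty maximum is $0$. Averaging over user types gives
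$$\sum_{i\in O}\big[S(x_i,p_{-i})-S(p)\big]\ge S(x)-3S(p).$$

Users are unit-demand, so $S(x)\ge\mathrm{OPT}-\varepsilon$. Taking the expectation over $p$,
$$\sum_{i\in O}s_i(x_i)\ge\mathrm{OPT}-\varepsilon-3U+\sum_{i\in O}\mu_i .$$
Together with (8), this gives
$$\mathrm{OPT}-\varepsilon\le5\sum_i\rho_i+3U+4\sum_i\mu_i\le7W.\qquad∎$$

## 6 Limits of Mechanisms without Cost Priors

Some constant loss is unavoidable, and so is the use of several prices for the same good.

**Theorem 10.** *Consider truthful, individually rational, weakly budget-balanced mechanisms on basic instances with $n=m=1$. None has a ratio below $1+\pi^2/6$ on all instances. If the price is a deterministic function of the report, none has a finite ratio on all instances, even if the ad may be displayed at random.*

The proof uses a market with a few users of high value, who generate almost all the revenue, and many users of low value, who generate almost all the surplus. A low-cost advertiser must often charge a high price to collect her information rent. She must often charge a low price to produce welfare.

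## 7 Conclusions and Future Work

A publisher who knows the demand can guarantee a constant fraction of the total welfare at every cost profile without running a deficit. In basic instances this remains true, up to one price tick, when the advertisers choose their own prices and report no costs.

Several questions remain open. The best ratio lies between $1+\pi^2/6$ and 5 for one slot, and between $1+\pi^2/6$ and 39 in general. Our mechanisms optimize over all displays, and polynomial-time versions would be of interest. Theorem 9 concerns complete-information equilibria in price plans, and we do not know whether it extends to Bayes–Nash equilibria or to learning dynamics. Finally, we have not treated privately known conversion probabilities.

## Appendix: Omitted Proofs

### Proof of Lemma 2

**Part (a).** Fix an allocation and a bundle for every user type. The prices at which all these bundles are demanded form a polytope. On it, $Q$ and $A$ are constant and each $R_i$ is linear. So $\mathcal K_T$ is the convex hull of finitely many polytopes, plus the rays that lower some $r_i$ and raise $V$. The empty allocation gives $0$. Users obtain nonnegative surplus, so $V\ge0$.

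**Part (b).** The inequality holds because $\sum_ir_i+V-x\cdot Q$ is the expectation of $v(X)-x(X)$ under the plan.

For the second claim, take the best allocation for $x$ and bundles demanded at $x$. These bundles contain every observed good with a negative price and no good priced above $H$. By monotonicity of $v$, they remain demanded when $x$ is clipped to $[0,H+1]$. The clipped prices give $R_i\ge x_i\cdot Q_i$, so we may set $r_i=x_i\cdot Q_i$. Then $V=S_T(x)$.

**Part (c).** The claim is preserved under lotteries. It is also preserved when some $r_j$ is lowered, by adding the same amount to $V_j$. So consider a single display with prices $p$, random bundle $X$, and $r_j=R_j$ for all $j$. Let
$$V_i=\mathbb E\big[v(X)-v(X\setminus J_i)\big]-R_i .$$
Optimality of $X$ gives $V_i\ge0$, and submodularity of $v$ gives $\sum_iV_i\le V$.

Let $s(y)$ be the user's expected surplus at prices $y\in\mathbb R^J$ under the allocation of this display. It is submodular for $y\ge0$. For general $y$, it equals $s(y^+)$ plus a separable function, so it is submodular everywhere.

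The function $\psi(y)=s(y)+y\cdot Q$ is submodular and is minimized at $p$. Therefore
$$\psi(y\vee p)\le\psi(y)+\psi(p)-\psi(y\wedge p)\le\psi(y).$$
Lowering to $H+1$ any coordinate that exceeds $H+1$ does not increase $\psi$. It follows that the minimum of $\psi$, subject to all goods of $i$ having price $H+1$, is attained at some $p'$ with $p\le p'\le(H+1)\mathbf 1$.

At $p'$, the vector $-Q_{-i}$ is a subgradient of $s$ in the remaining coordinates. Since $s$ is a finite maximum of affine functions, $Q_{-i}$ is a convex combination of the demand vectors at $p'$. Thus a lottery over tie-breaking rules sells exactly $Q_{-i}$, with the ad of $i$ removed.

Each $j\ne i$ then earns $p'_j\cdot Q_j\ge R_j$. The user's expected value is
$$s(p')+p'_{-i}\cdot Q_{-i}\ge\mathbb E\,v(X\setminus J_i)=A-V_i-R_i,$$
because the bundle $X\setminus J_i$ is still available. Keeping $r_j=R_j$ for $j\neq i$ leaves surplus at least $V-V_i$. ∎

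### Existence of an Equilibrium in Theorem 9

We apply Kakutani's fixed point theorem to the product of the simplices of price plans. As shown in Section 5, the best responses of $i$ are the plans that, with some fee, give an admissible contract maximizing $u_{c_i}$. They form a nonempty convex set. It remains to show that the graph of the best-response correspondence is closed.

Let $\sigma^k_{-i}\to\sigma_{-i}$, and let $\sigma^k_i\to\sigma_i$ be best responses, with contracts $\xi^k$. Drop the index $i$. The residual demands $q^k$ converge to $q$. The monopoly profits
$$\Pi^k(z)=\max\Big\{0,\ \max_{y\in P}q^k(y)(y-z)\Big\}$$
converge pointwise to $\Pi(z)$.

The contracts $\xi^k$ have nonnegative utility, so they are bounded. A subsequence converges to a contract $\xi$ that arises from $\sigma_i$ and a nonnegative fee. By continuity of $G$, it is admissible.

Let $\xi^\circ=(Q^\circ,r^\circ,V^\circ)$ be any admissible contract of the limit market, arising from a plan $\sigma^\circ$ and a fee $t^\circ$. Fix $\delta\in(0,1)$. In market $k$, put weight
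$$(1-\delta)\,\sigma^\circ(y)\,\frac{q(y)}{q^k(y)}$$
on each $y$ with $q(y)>0$, and put the remaining weight on $\bot$. For large $k$ this is a price plan. Its quantity and revenue are exactly $1-\delta$ times those of $\sigma^\circ$. Its user surplus converges to $1-\delta$ times that of $\sigma^\circ$.

With the fee $(1-\delta)t^\circ+\delta$, the resulting contract has $V\ge(1-\delta)V^\circ$ for large $k$. Also, for large $k$ we have $q^k\ge(1-\delta)q$, and hence $\Pi^k(z)\ge(1-\delta)\Pi(z)$ for all $z$ simultaneously. This contract therefore satisfies
$$u_z\le(1-\delta)\,G\big(V^\circ,\Pi(z)\big)\le G\big(V,\Pi^k(z)\big)\qquad\text{for all }z,$$
so it is admissible.

It follows that $u_c(\xi^k)\ge(1-\delta)u_c(\xi^\circ)-\delta$. Letting $k\to\infty$ and then $\delta\to0$ gives $u_c(\xi)\ge u_c(\xi^\circ)$. Thus $\sigma_i$ is a best response. ∎

### Proof of Theorem 10

**Setting.** Fix a small $\delta>0$, and let $a=\delta e^{-1/\delta^3}$. The slot is always observed. Let $v^\circ\in(0,1]$ have tail $D(t)=\Pr[v^\circ\ge t]$, where
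$$D(t)=\begin{cases}1&0<t\le a\delta,\\ a\delta/t& a\delta\le t\le\delta^2,\\ a/\delta&\delta^2\le t\le\delta,\\ a/t&\delta\le t\le1.\end{cases}$$
The user's value $v$ is $v^\circ$ rounded down to a power of $1-\delta$, so it has finite support. Since $tD(t)$ is nondecreasing,
$$(1-\delta)D(t)\le\Pr[v\ge t]\le D(t)\qquad(0<t\le1).$$

Call a price *low* if it is at most $\delta^2$, and *high* otherwise. A low price earns revenue at most $a\delta$. A high price earns revenue at most $a$, and it creates user value at most $\mathbb E[v^\circ\mathbf 1_{v^\circ\ge\delta}]=a(1+\ln(1/\delta))$.

Suppose that a mechanism has ratio $\rho$. Let $w$ and $w'$ be the probabilities that it displays the ad with a high and a low price, respectively, at cost $0$.

**High prices must be frequent.** Let $Q(c)$ be the probability of a sale at cost $c$. Welfare is at most $(1-c)Q(c)$. For $c\in[\delta,1)$, we have $S(c)\ge(1-\delta)a\ln(1/c)$.

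By truthfulness, the advertiser's utility is convex in $c$ with subgradient $-Q(c)$. By individual rationality, her utility at cost $0$ is therefore at least
$$\int_0^1Q(c)\,dc\ge\frac{(1-\delta)\,a}\rho\int_\delta^1\frac{\ln(1/c)}{1-c}\,dc .$$
By budget balance, this utility is at most her revenue, which is at most $wa+a\delta$. The last integral tends to $\pi^2/6$ as $\delta\to0$. Hence
$$w\ge\frac{\pi^2}{6\rho}-o(1).$$

**Low prices must be frequent.** We have
$$S(0)\ge(1-\delta)\int_{a\delta}^{\delta^2}\frac{a\delta}t\,dt=\frac{(1-\delta)\,a}{\delta^2}.$$
The welfare at cost $0$ is at most $a(1+\ln(1/\delta))+w'S(0)$. Hence
$$w'\ge\frac1\rho-o(1).$$

Since $w+w'\le1$, letting $\delta\to0$ gives $\rho\ge1+\pi^2/6$. If the price is a deterministic function of the report, then $w=0$ or $w'=0$. For any fixed $\rho$, this contradicts one of the two bounds when $\delta$ is small enough. ∎
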